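\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\br}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{Non-Convex Self-Concordant Functions:\\ Optimal Algorithms and Hessian Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function $f$ is $F$-based self-concordant if adding the base function $F$ makes it self-concordant. For convex $F$, Goldfarb, Lai, Lin and Zhang reach an $\epsilon$-stationary point of $f$ in $O(\epsilon^{-2})$ regularized Newton steps. Under the same hypothesis and for the same stationarity measure, we reduce the number of evaluations of $f$ and its derivatives to $O(\epsilon^{-3/2})$, and we prove that this is optimal. If $F$ is itself self-concordant, $O(\epsilon^{-3/2})$ iterations of at most three matrix factorizations each suffice, even for second-order stationarity. We then determine what happens when at most $k$ Hessians may be evaluated. For $k\asymp\epsilon^{-a}$, the optimal total number of queries of a deterministic method, including gradients and Hessian--vector products, is $\Theta(\epsilon^{-3/2})$ if $a\ge 3/2$, is $\Theta(\epsilon^{a-3})$ if $1\le a\le 3/2$, and is $\exp(\Theta(\epsilon^{a-1}))$ if $0\le a<1$.
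\end{abstract}

\section{Introduction}\label{sec:intro}
The global theory of Newton's method rests on two kinds of regularity. One is Lipschitz continuity of the Hessian. It requires no convexity, and it lets cubic regularization make the gradient smaller than $\epsilon$ in $O(\epsilon^{-3/2})$ iterations~\cite{NP,CGT}, which is optimal~\cite{CDHS}. The other is self-concordance~\cite{NN,Nes}. It is affine invariant and admits barriers and other functions with unbounded derivatives, but in its classical form it applies only to convex problems.

Goldfarb, Lai, Lin and Zhang~\cite{GLLZ} carried self-concordance over to non-convex objectives $f$ by asking that $g=f+F$ be self-concordant for a convex base function $F$ chosen by the user. Their class contains all polynomials, as well as losses from phase retrieval and nonnegative matrix factorization. They measure stationarity by the regularized Newton decrement
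\[
\nu(x)=\bigl(\nabla f(x)^\top\nabla^2 g(x)^{-1}\nabla f(x)\bigr)^{1/2}.
\]
Their main result is that a regularized Newton method (RNM) and an adaptive variant (ARM) make this decrement at most $\epsilon$ in $O(\epsilon^{-2})$ iterations~\cite[Theorems~3.2 and~3.4]{GLLZ}. If $F$ is also self-concordant and strictly convex, ARM meets a second-order test in $O(\epsilon_g^{-2}+\epsilon_H^{-3/2})$ iterations~\cite[Theorem~3.7]{GLLZ}.

These methods pay for a Hessian at every step, yet their exponent is that of gradient descent. This paper determines how many evaluations the class requires, and how many of them have to be Hessians.

\paragraph{Related work on self-concordance}
The class of~\cite{GLLZ} has since been used to design quasi-Newton training methods~\cite{SAMY}. We know of no earlier improvement of its complexity bound. For non-convex conic problems, barrier methods attain the rate $\epsilon^{-3/2}$ when the Hessian of the objective is Lipschitz in the local norm of a logarithmically homogeneous barrier~\cite{DS,HL}. Our treatment of self-concordant bases is close to these works in spirit. When $F$ is only convex, however, the third derivative of $f$ is not controlled by the parameters of the class, so those analyses do not apply.

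\paragraph{Related work on regularized methods and lower bounds}
Our algorithms combine known devices. Alternating between a Newton step regularized at level $\sqrt\epsilon$ and a negative curvature step follows Royer and Wright~\cite{RW}, and the doubling rule comes from adaptive regularization~\cite{NP,CGT}. Necoara~\cite{Nec} studies higher-order models for differences of convex functions with Lipschitz derivatives. Evaluating one summand less often than another is the idea of gradient sliding~\cite{Lan}. The preprint~\cite{Barrier} counts objective and proximal calls separately for Euclidean composite and constrained problems, and identifies an $\epsilon^{-2}$ barrier that survives higher-order smoothness. The two appearances of $\epsilon^{-2}$ in our lower bounds are of a similar nature.

Reuse of Hessians is analyzed in~\cite{DCJ,ABSZ,CLLZ}, and~\cite{ABSZ} refreshes the Hessian according to the distance travelled, as we do. For functions with Lipschitz Hessian and a budget of $1\le k\lesssim\epsilon^{-3/2}$ Hessians, the optimal dimension-free number of gradients is $\Theta(\epsilon^{-9/4}k^{-1/2})$~\cite{ABSZ,CLLZ,Wu}. This is polynomial even for $k=1$. Our lower bounds use the zero-chain and resisting-oracle technique as formulated in~\cite{CDHS}. As in~\cite{Wu}, the hard functions consist of blocks, and one Hessian can expose only one block.

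\paragraph{Contributions}
Table~\ref{tab} compares the upper bounds.
\begin{enumerate}
\item Under exactly the assumption of~\cite{GLLZ}, we find a point with $\nu\le\epsilon$ using $O(\epsilon^{-3/2})$ evaluations of $f$ and as many factorizations. The remaining work is $O(\epsilon^{-2})$ gradients of $F$ and triangular solves (Theorem~\ref{thm:lazy}). Both evaluation counts are optimal, also for randomized methods of any order (Theorem~\ref{thm:allorder}).
\item We obtain second-order stationarity in $O(\epsilon_g^{-3/2}+\epsilon_H^{-3/2})$ iterations without knowing any self-concordance constant (Theorem~\ref{thm:adaptive}). For a general convex $F$, each iteration solves a subproblem involving $F$. For a self-concordant $F$, no subproblem or eigenvector is needed.
\item We characterize the deterministic complexity for every Hessian budget $k$ (Theorem~\ref{thm:main}). The bounds match up to constant factors for $k\gtrsim\epsilon^{-1}$. Below this threshold the cost grows exponentially in $1/(k\epsilon)$, even for self-concordant $F$. In particular, a polynomial bound is possible if and only if $k=\Omega(\epsilon^{-1}/\log\epsilon^{-1})$.
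\end{enumerate}

\begin{table}[h]
\centering\small
\caption{Cost of reaching $\nu\le\epsilon$, with the other parameters fixed.}\label{tab}
\begin{tabular}{llccc}
\toprule
Method & Base $F$ & Hessians of $f$ & All queries to $f$ & Queries to $F$\\
\midrule
RNM \cite{GLLZ} & convex & $\epsilon^{-2}$ & $\epsilon^{-2}$ & $\epsilon^{-2}$\\
Algorithm~\ref{alg:lazy}, small radius & convex & $\epsilon^{-3/2}$ & $\epsilon^{-3/2}$ & $\epsilon^{-2}$\\
Algorithm~\ref{alg:lazy}, large radius & convex & $\epsilon^{-1}$ & $\epsilon^{-2}$ & $\epsilon^{-2}$\\
\midrule
ARM \cite{GLLZ} & self-concordant & $\epsilon^{-2}$ & $\epsilon^{-2}$ & $\epsilon^{-2}$\\
Algorithm~\ref{alg:adaptive}, Option 2 & self-concordant & $\epsilon^{-3/2}$ & $\epsilon^{-3/2}$ & $\epsilon^{-3/2}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization}
Section~\ref{sec:prelim} fixes the function class and the oracle model, states the main theorem, and proves the local estimates. Section~\ref{sec:alg} contains the algorithms, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:concl} closing remarks. The two new hard families are constructed in the Appendix.

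\section{$F$-based Self-Concordant Functions and Their Complexity}\label{sec:prelim}
We minimize a function $f:\br^n\to\br\cup\{+\infty\}$ that is $C^3$ on its open domain $D$.

\begin{definition}[\cite{NN,Nes}]
A closed convex function $\phi$ that is $C^3$ on its open domain is \emph{$\kappa$-self-concordant} if $|\nabla^3\phi(x)[v,v,v]|\le2\kappa(\nabla^2\phi(x)[v,v])^{3/2}$ for all $x\in\dom\phi$ and all $v$.
\end{definition}

\begin{definition}[\cite{GLLZ}]
The function $f$ is \emph{$F$-based $\kappa$-self-concordant} if $D\subseteq\dom F$ and $g=f+F$ is $\kappa$-self-concordant with $\nabla^2g\succ0$ on $D$.
\end{definition}

The following hypothesis, which is \cite[Assumption~3.1]{GLLZ} with a name for the initial gap, is in force throughout.

\begin{assumption}\label{ass}
The function $f$ is $F$-based $\kappa$-self-concordant for some $\kappa>0$ and a convex $F$. The starting point $x_0\in D$ satisfies $f(x_0)-\inf f\le\Delta<\infty$.
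\end{assumption}

For $W\succ0$ let $\|v\|_W=(v^\top Wv)^{1/2}$ and $\|p\|_W^*=(p^\top W^{-1}p)^{1/2}$. We write $\|\cdot\|_x$ and $\|\cdot\|_x^*$ when $W=\nabla^2g(x)$. Thus $\nu(x)=\|\nabla f(x)\|_x^*$, which is the quantity $\nu_{f,F}(x)$ of~\cite{GLLZ}. Norms without subscripts are Euclidean or the induced operator norms. We call $x\in D$ \emph{$(\epsilon_g,\epsilon_H)$-stationary} if
\begin{equation}\label{eq:sosp}
\nu(x)\le\epsilon_g\qquad\text{and}\qquad\nabla^2f(x)\succeq-\sqrt{\epsilon_H}\,\nabla^2F(x).
\end{equation}
For $\epsilon_H=1$ the second condition holds automatically.

\subsection{Oracle Model and Main Theorem}
A method is given $\kappa,\Delta,\epsilon,x_0,D$ and the base function $F$. It learns about $f$ through two kinds of queries. A \emph{light query} $(x,v)$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)v$. A \emph{full query} $x$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)$.

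Let $\NN(k)$ be the least $N$ for which some deterministic method, limited to $N$ queries of which at most $k$ are full, outputs a point with $\nu\le\epsilon$ on every instance of Assumption~\ref{ass} in every dimension. The answer depends on two dimensionless quantities,
\[
S=\sqrt\kappa\,\Delta\,\epsilon^{-3/2}\qquad\text{and}\qquad P=\kappa\,\Delta\,\epsilon^{-1}.
\]
They satisfy $(S/P)^2=1/(\kappa\epsilon)$ and $S^2/P=\Delta\epsilon^{-2}$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, if $\kappa\epsilon\le1$ and $P\ge C$, then for every integer $k\ge1$,
\[
c\left(S+\frac{S^2}{k+P}+e^{cP/k}\right)\ \le\ \NN(k)\ \le\ C\left(S+\frac{S^2}{k+P}\,e^{6P/k}\right).
\]
In particular, $\NN(k)=\Theta(S+S^2/k)$ for $k\ge P$, and the complexity with unrestricted Hessians is $\Theta(\sqrt\kappa\,\Delta\,\epsilon^{-3/2})$.
\end{theorem}

For fixed $\kappa$ and $\Delta$, both hypotheses hold for all small $\epsilon$. The proof is assembled at the end of Section~\ref{sec:lower}.

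\subsection{Local Estimates}
We use one standard fact \cite[Theorem~2.1.1]{NN}, \cite[Theorems~5.1.5 and~5.1.7]{Nes}. If $\phi$ is $\kappa$-self-concordant, $x\in\dom\phi$ and $\kappa(\nabla^2\phi(x)[s,s])^{1/2}\le a<1$, then
\begin{equation}\label{eq:dikin}
x+s\in\dom\phi,\qquad(1-a)^2\nabla^2\phi(x)\preceq\nabla^2\phi(x+s)\preceq(1-a)^{-2}\nabla^2\phi(x).
\end{equation}

\begin{lemma}\label{lem:local}
Let $\phi_1,\phi_2$ be $M$-self-concordant, and put $\phi=\phi_1-\phi_2$ and $W(\cdot)=\nabla^2(\phi_1+\phi_2)$. Let $x$ lie in both domains, with $W=W(x)\succ0$, and define
\[
E(s)=\phi(x+s)-\phi(x)-\nabla\phi(x)^\top s-\tfrac12\nabla^2\phi(x)[s,s].
\]
If $M\|s\|_W\le1/5$, then $x+s$ lies in both domains, $\frac{16}{25}W\preceq W(x+s)\preceq\frac{25}{16}W$, and
\[
\pm\nabla^2E(s)\preceq3M\|s\|_WW,\qquad\|\nabla E(s)\|_W^*\le\tfrac32M\|s\|_W^2,\qquad|E(s)|\le\tfrac12M\|s\|_W^3.
\]
\end{lemma}
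\begin{proof}
Apply \eqref{eq:dikin} to $\phi_1$ and $\phi_2$ with $a=M\|s\|_W$. Adding the results gives the bounds on $W(x+s)$. For $a\le1/5$, both $1-(1-a)^2$ and $(1-a)^{-2}-1$ are at most $3a$. Hence $\pm(\nabla^2\phi_i(x+s)-\nabla^2\phi_i(x))\preceq3a\nabla^2\phi_i(x)$ for $i=1,2$, which bounds $\nabla^2E(s)$. Integrating this bound along $[0,s]$ once and twice gives the last two estimates.
\end{proof}

Taking $(\phi_1,\phi_2)=(g,0)$ shows that the ellipsoid $\{y:\kappa\|y-\bar x\|_{\bar x}\le1/5\}$ around any $\bar x\in D$ lies in $D$, and that $\nabla^2f\preceq\nabla^2g\preceq2\nabla^2g(\bar x)$ on it. If $x$ and $x+s$ both belong to this ellipsoid, then
\begin{equation}\label{eq:descent}
f(x+s)\le f(x)+\nabla f(x)^\top s+\|s\|_{\bar x}^2.
\end{equation}

\section{Algorithms}\label{sec:alg}
The descent bound behind RNM replaces $F$ by its tangent plane. The resulting error is quadratic in the step, although $g$ is known to third-order accuracy. The methods below avoid this loss.

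\subsection{An Adaptive Method}
Algorithm~\ref{alg:adaptive} has two options, which differ in the metric $W(\cdot)$ and in the model $m$ built at the current point $x$. With $W=W(x)$ and a parameter $\theta>0$, they are
\begin{align}
&\text{Option 1:}&W(\cdot)&=\nabla^2g,&m(s)&=g(x)+\nabla g(x)^\top s+\tfrac{1+\theta}2\|s\|_W^2-F(x+s),\label{eq:opt1}\\
&\text{Option 2:}&W(\cdot)&=\nabla^2(g+F),&m(s)&=f(x)+\nabla f(x)^\top s+\tfrac12s^\top(\nabla^2f(x)+\theta W)s.\label{eq:opt2}
\end{align}
Given a radius $r$, we need a step $s$ such that
\begin{equation}\label{eq:step}
\|s\|_W\le r,\qquad m(s)\le m(0),\qquad\text{and if }\|s\|_W<r\text{ then }\nabla m(s)=0,\ \nabla^2m(s)\succeq0.
\end{equation}
In Option 1, a minimizer of $m$ over the ellipsoid qualifies whenever $x$ plus the ellipsoid lies in $D$. Finding it uses no query to $f$, but it is a non-convex problem whose cost we do not bound. Section~\ref{sec:lazy} removes this subproblem for first-order stationarity.

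In Option 2, one attempted Cholesky factorization of $A=\nabla^2f(x)+\theta W$ is enough. If it succeeds, take $-A^{-1}\nabla f(x)$, shortened to $W$-length $r$ if it is longer. Otherwise, the first nonpositive pivot exhibits a leading block $\left(\begin{smallmatrix}A_1&b\\b^\top&\alpha\end{smallmatrix}\right)$ with $A_1\succ0$ and $\alpha\le b^\top A_1^{-1}b$. Then $v=(-A_1^{-1}b,1,0,\dots,0)$ has $v^\top Av\le0$, and we take $s=\pm rv/\|v\|_W$ with $\nabla f(x)^\top s\le0$. Both choices satisfy~\eqref{eq:step}. Testing \eqref{eq:sosp} takes two more symmetric factorizations.

\begin{algorithm}[h]
\caption{Adaptive Newton Method}\label{alg:adaptive}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in D$, $M_0>0$, $\epsilon_g>0$, $\epsilon_H\in(0,1]$, and the option. Set $x\gets x_0$, $M\gets M_0$.
\Loop
\State $\theta\gets\min\{\frac12\sqrt{M\epsilon_g},\frac18\sqrt{\epsilon_H}\}$, \ $r\gets\theta/(2M)$. Form $W$ and $m$ by \eqref{eq:opt1} or \eqref{eq:opt2}.
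\State In Option 1, if $\{x+s:\|s\|_W\le r\}\not\subseteq D$, set $M\gets2M$ and start the next iteration.
\State Find $s$ satisfying \eqref{eq:step}, and set $y\gets x+s$.
\State \textbf{if} $f(y)\le f(x)$ and $y$ satisfies \eqref{eq:sosp} \textbf{then return} $y$.
\State \textbf{if} $f(y)\le f(x)-\theta r^2/4$ \textbf{then} $x\gets y$ \textbf{else} $M\gets2M$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:adaptive}
Let Assumption~\ref{ass} hold. For Option 1 put $\bar\kappa=\kappa$. For Option 2 assume that $F$ is $\kappa_F$-self-concordant and put $\bar\kappa=\max\{\kappa,\kappa_F\}$. Let $\bar M=\max\{M_0,2\bar\kappa\}$. Then Algorithm~\ref{alg:adaptive} returns an $(\epsilon_g,\epsilon_H)$-stationary point within
\[
1+\log_2\frac{\bar M}{M_0}+\Delta\max\Bigl\{2^7\bar M^{1/2}\epsilon_g^{-3/2},\ 2^{13}\bar M^2\epsilon_H^{-3/2}\Bigr\}
\]
iterations. Apart from the query at $x_0$, it makes at most one query per iteration.
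\end{theorem}
\begin{proof}
We first show that $M$ is never doubled once $M\ge\bar\kappa$. Since $Mr=\theta/2\le1/16$, Lemma~\ref{lem:local} applies for all $\|s\|_W\le r$, with $(\phi_1,\phi_2)=(g,0)$ in Option 1 and $(g,F)$ in Option 2. In particular, Line 4 does not double $M$. In both options
\begin{equation}\label{eq:identity}
f(x+s)=m(s)-\tfrac\theta2\|s\|_W^2+E(s),\qquad m(0)=f(x).
\end{equation}
Hence $f(y)\le f(x)-\frac\theta2\|s\|_W^2+\frac12Mr\|s\|_W^2=f(x)-\frac\theta4\|s\|_W^2$. If $\|s\|_W=r$, the point $y$ is therefore returned or accepted.

Suppose that $\|s\|_W<r$. Differentiating \eqref{eq:identity} and using \eqref{eq:step} gives
\[
\|\nabla f(y)\|_W^*\le\theta r+\tfrac32Mr^2=\frac{7\theta^2}{8M},\qquad\nabla^2f(y)\succeq-(\theta+3Mr)W=-\tfrac52\theta W.
\]
Let $Z=\nabla^2(f+2F)(y)$. In both options $W\preceq\frac{25}{16}W(y)\preceq\frac{25}{16}Z$, so $\nabla^2f(y)\succeq-4\theta Z$. This reads $(1+4\theta)\nabla^2f(y)\succeq-8\theta\nabla^2F(y)$, and it implies the second condition in~\eqref{eq:sosp}. Since $4\theta\le1/2$, it also gives
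\[
\nabla^2g(y)=\tfrac12\bigl(Z+\nabla^2f(y)\bigr)\succeq\tfrac14Z\succeq\tfrac4{25}W.
\]
Thus $\nu(y)\le\frac52\cdot\frac{7\theta^2}{8M}\le\epsilon_g$, and $y$ is returned.

It follows that $M\le\bar M$ throughout, and that there are at most $\log_2(\bar M/M_0)$ doublings. Every other iteration but the last decreases $f$ by at least
\[
\frac{\theta r^2}4=\frac{\theta^3}{16M^2}\ge\min\Bigl\{\frac{\epsilon_g^{3/2}}{2^7\bar M^{1/2}},\frac{\epsilon_H^{3/2}}{2^{13}\bar M^2}\Bigr\},
\]
and the total decrease is at most $\Delta$.
\end{proof}

\begin{remark}
The bases in the examples of~\cite{GLLZ} are positive combinations of quadratics, powers $(1+\|x\|^2)^p$ and self-concordant barriers. They are self-concordant, so Option 2 covers them all. The stopping rule of ARM uses the base $\sigma F$ with an adaptive $\sigma\ge\sigma_{\min}>0$, and it tests curvature along one eigenvector. Condition~\eqref{eq:sosp} controls every direction, and it implies $\nabla^2(f+\sigma F)\succeq\min\{1,\sigma/2\}\nabla^2g$ for $\sigma\ge2\sqrt{\epsilon_H}$. It therefore implies that rule after the tolerances are multiplied by constants depending on $\sigma_{\min}$.
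\end{remark}

\subsection{A Lazy Regularized Newton Method}\label{sec:lazy}
Algorithm~\ref{alg:lazy} takes normalized RNM steps and evaluates only $\nabla F$ at every step. It extrapolates $\nabla g$ from a stored gradient and a stored Hessian, and renews each of them after the iterate has moved a prescribed distance.

\begin{algorithm}[h]
\caption{Lazy Regularized Newton Method}\label{alg:lazy}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in D$, $0<\epsilon\le1/\kappa$, $0<R\le1/(10\kappa)$. Set $\eta\gets\epsilon/10$, \ $r\gets\epsilon/(15\kappa R)$.
\For{$j=0,1,2,\dots$}
\State \textbf{if} $j=0$ or $\|x_j-\bar x\|_H>R$ \textbf{then} $\bar x,\tilde x\gets x_j$; evaluate $\nabla g(\tilde x)$; factorize $H\gets\nabla^2g(\bar x)$.
\State \textbf{if} $\|x_j-\tilde x\|_H>r$ \textbf{then} $\tilde x\gets x_j$; evaluate $\nabla g(\tilde x)$.
\State $p_j\gets\nabla g(\tilde x)+H(x_j-\tilde x)-\nabla F(x_j)$.
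\State \textbf{if} $\|p_j\|_H^*\le3\epsilon/5$ \textbf{then return} $x_j$.
\State $x_{j+1}\gets x_j-\eta H^{-1}p_j/\|p_j\|_H^*$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lazy}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:lazy} returns a point with $\nu\le\epsilon$. It uses at most
\[
1+\frac{4\Delta}{\epsilon R}\ \text{ full queries},\qquad\frac{60\kappa R\Delta}{\epsilon^2}\ \text{ light queries},\qquad1+\frac{40\Delta}{\epsilon^2}\ \text{ gradients of }F.
\]
For $R=\frac1{10}\sqrt{\epsilon/\kappa}$, the total number of queries is at most $1+46\sqrt\kappa\,\Delta\,\epsilon^{-3/2}$.
\end{theorem}
\begin{proof}
At Line 5, both $x_j$ and $\tilde x$ lie in $\{y:\|y-\bar x\|_H\le R\}$, and $\|x_j-\tilde x\|_H\le r$. On that ellipsoid, $\pm(\nabla^2g-H)\preceq3\kappa RH$ by Lemma~\ref{lem:local}. Integrating along $[\tilde x,x_j]$ gives
\[
\|p_j-\nabla f(x_j)\|_H^*\le3\kappa Rr=\epsilon/5.
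\]
If $x_j$ is returned, then $\nu(x_j)\le\frac54\|\nabla f(x_j)\|_H^*\le\frac54\cdot\frac45\epsilon=\epsilon$. Otherwise $\nabla f(x_j)^\top(x_{j+1}-x_j)\le-\frac25\epsilon\eta$. Since $\kappa(R+\eta)\le1/5$, we have $x_{j+1}\in D$, and \eqref{eq:descent} yields
\[
f(x_j)-f(x_{j+1})\ge\tfrac25\epsilon\eta-\eta^2\ge\epsilon^2/40.
\]
So there are at most $40\Delta/\epsilon^2$ steps. Each has length $\eta$ in the current norm, and the lengths sum to at most $4\Delta/\epsilon$. Consecutive updates in Line 3 are separated by steps of total length more than $R$. An update in Line 4 is separated from the previous update of $\tilde x$ by steps of total length more than $r$. This gives at most $1+4\Delta/(\epsilon R)$ full queries and $4\Delta/(\epsilon r)$ light ones.
\end{proof}

\begin{remark}
With $R=1/(10\kappa)$, the method needs only $1+40P$ Hessians. Its dense linear algebra costs $O(n^3(1+P)+n^2\Delta\epsilon^{-2})$ operations, whereas the bound for RNM is of order $n^3\epsilon^{-2}$.
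\end{remark}

\subsection{Very Few Hessians}
With fewer than about $P$ Hessians, a stored Hessian may no longer approximate the current one. It can still serve as a preconditioner for Newton--CG.

\begin{proposition}\label{prop:cg}
If $\kappa\epsilon\le1$, then $\NN(k)\le4(1+10\Delta\epsilon^{-2})\,e^{6P/k}$ for every $k\ge1$.
\end{proposition}
\begin{proof}
Let $J=1+\lfloor10\Delta/\epsilon^2\rfloor$ and $\mu=e^{6P/k}$. At $x_j$, evaluate $\nabla f(x_j)$, and also set $H=\nabla^2g(x_j)$ if $\lceil J/k\rceil$ divides $j$. Apply $\lceil2\mu\rceil$ conjugate gradient iterations, started at $0$ and preconditioned by $H$, to the system $\nabla^2g(x_j)d^\star=-\nabla f(x_j)$, and call the result $d$. Return $x_j$ if $\|d\|_{x_j}\le3\epsilon/4$. Otherwise let $x_{j+1}=x_j+\frac\epsilon5d/\|d\|_{x_j}$.

By \eqref{eq:dikin}, a step stays in $D$ and changes $\nabla^2g$ by a factor of at most $(1-\kappa\epsilon/5)^{-2}\le e^{3\kappa\epsilon/5}$ in either direction. The matrix $H$ is at most $\lceil J/k\rceil-1\le(J-1)/k$ steps old, so $\mu^{-1}H\preceq\nabla^2g(x_j)\preceq\mu H$. By standard properties of conjugate gradients~\cite[Section~5.1]{NW}, $d$ is the $\nabla^2g(x_j)$-orthogonal projection of $d^\star$ onto a subspace, and
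\[
\|d-d^\star\|_{x_j}\le2\Bigl(\frac{\mu-1}{\mu+1}\Bigr)^{\lceil2\mu\rceil}\|d^\star\|_{x_j}\le\tfrac14\nu(x_j).
\]
Thus $\|d\|_{x_j}\ge\frac34\nu(x_j)$, and a returned point has $\nu\le\epsilon$. The projection property gives $-\nabla f(x_j)^\top d=\|d\|_{x_j}^2$. By \eqref{eq:descent}, each step then decreases $f$ by at least $\frac3{20}\epsilon^2-\frac1{25}\epsilon^2\ge\epsilon^2/10$. So at most $J$ points are visited, and at most $k$ queries are full. Each point costs at most $1+\lceil2\mu\rceil\le4\mu$ queries.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
All hard instances start at $x_0=0$. For a function $h$ and $\sigma>0$, write $h_\sigma(x)=10\epsilon\sigma\,h(x/\sigma)$.

\begin{lemma}\label{lem:scale}
Let $\ell\ge1$ and $1\le T\le1/(\kappa\epsilon)$. Let $h$ be smooth on $\br^n$, with $\|\nabla^2h\|\le\ell$ and $\|\nabla^3h\|\le\ell/T$. For $\sigma=20\ell\sqrt{\epsilon/(\kappa T)}$, the functions $\frac12\|\cdot\|^2\pm h_\sigma$ are $\kappa$-self-concordant, with Hessians between $\frac12I$ and $\frac32I$.
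\end{lemma}
\begin{proof}
Since $\sigma\ge20\ell\epsilon$, we have $\|\nabla^2h_\sigma\|\le10\epsilon\ell/\sigma\le\frac12$. Moreover, $\|\nabla^3h_\sigma\|\le10\epsilon\ell/(\sigma^2T)\le\kappa/40\le2\kappa(1/2)^{3/2}$.
\end{proof}

If $f=\hat f_\sigma$ for some function $\hat f$, and $\nabla^2g\preceq\frac32I$, then
\begin{equation}\label{eq:nu-lower}
\nu(x)\ge\sqrt{2/3}\,\|\nabla f(x)\|\ge8\epsilon\,\|\nabla\hat f(x/\sigma)\|.
\end{equation}
Our first lower bound is a reduction to the construction of Carmon, Duchi, Hinder and Sidford.

\begin{theorem}\label{thm:allorder}
There is an absolute constant $c_0>0$ such that the following holds for every randomized method, even one whose queries return all derivatives.
\begin{enumerate}
\item[(a)] If $\kappa\epsilon\le1$, there is an instance with $F=\frac12\|\cdot\|^2$ on which, with probability at least $1/2$, $\nu>\epsilon$ at each of the first $\lfloor c_0S\rfloor$ query points.
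\item[(b)] Suppose that $F$, too, is accessible only through queries, and that these are counted together with the queries to $f$. If $0<\kappa_F\le1/\epsilon$, there is an instance with $g=\frac12\|\cdot\|^2$ and a $\kappa_F$-self-concordant $F$ on which the same conclusion holds for $\lfloor c_0\sqrt{\kappa_F}\,\Delta\epsilon^{-3/2}\rfloor$ query points. For $\kappa_F=1/\epsilon$, this number is $\lfloor c_0\Delta\epsilon^{-2}\rfloor$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \cite[Section~5, Lemmas~5 and~6]{CDHS}, there is an absolute constant $\ell\ge1$ with the following property. For each integer $N\ge1$ there is a random smooth function $\hat f$ on some $\br^n$ such that $\hat f(0)-\inf\hat f\le12N$, $\|\nabla^2\hat f\|\le\ell$ and $\|\nabla^3\hat f\|\le\ell$. For every randomized method with access to all derivatives of $\hat f$, with probability at least $1/2$, $\|\nabla\hat f\|>1/2$ at its first $N$ query points.

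For (a), take $\sigma$ from Lemma~\ref{lem:scale} with $T=1$, and put $f=\hat f_\sigma$. Its gap is at most $120\epsilon\sigma N=2400\ell N\Delta/S$. Assumption~\ref{ass} therefore holds for $N=\lfloor S/(2400\ell)\rfloor$, and \eqref{eq:nu-lower} gives the claim for the random instance. Averaging gives a fixed instance. For (b), repeat the argument with $\kappa_F$ in place of $\kappa$ and with $F=\frac12\|\cdot\|^2-f$. A query to $F$ is then equivalent to a query to $f$.
\end{proof}

Thus Algorithm~\ref{alg:lazy} with $R=\frac1{10}\sqrt{\epsilon/\kappa}$ is optimal in its use of $f$ and of $F$ at the same time. The term $\sqrt{\bar\kappa}\,\Delta\epsilon_g^{-3/2}$ for Option 2 of Algorithm~\ref{alg:adaptive} is optimal as well. The next two theorems concern limited Hessian budgets and are proved in the Appendix.

\begin{theorem}\label{thm:middle}
There is an absolute constant $c_1\in(0,1]$ such that $\NN(k)\ge kT$ for all integers $k\ge1$ and $T$ with $2\le T\le\min\{1/(\kappa\epsilon),(c_1S/k)^2\}$.
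\end{theorem}

\begin{theorem}\label{thm:exp}
There is an absolute constant $c_2>0$ such that $\NN(k)\ge k\,e^{c_2P/k}$ whenever $\kappa\epsilon\le1$, $k\ge1$ and $e^{c_2P/k}\ge2$. This holds even if $F$ is required to be $\kappa$-self-concordant.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $S\ge P$, and that $\NN$ is nonincreasing in $k$.

\emph{Upper bound.} If $k\ge40P+1$, let $k_1=\min\{k-1,40S\}\ge40P$, and run Algorithm~\ref{alg:lazy} with $R=4\Delta/(\epsilon k_1)\le1/(10\kappa)$. It makes at most $1+k_1\le k$ full queries and $240S^2/k_1$ light ones. The total is $O(S+S^2/(k+P))$. If $k<40P+1$, then $\Delta\epsilon^{-2}=S^2/P=O(S^2/(k+P))$, and Proposition~\ref{prop:cg} gives the bound.

\emph{Lower bound.} Counting the output as a query, Theorem~\ref{thm:allorder}(a) gives $\NN(k)\ge\lfloor c_0S\rfloor$. This is at least $\max\{2,c_0S/2\}$ for large $P$. Together with Theorem~\ref{thm:exp}, it shows that $\NN(k)\ge e^{c_2P/k}$ for every $k$.

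Finally, let $k'=k+\lceil P\rceil\le2(k+P)$, so that $(c_1S/k')^2\le(S/P)^2=1/(\kappa\epsilon)$. If $c_1S/k'\ge2$, Theorem~\ref{thm:middle} with $T=\lfloor(c_1S/k')^2\rfloor$ gives $\NN(k)\ge\NN(k')\ge c_1^2S^2/(2k')$. Otherwise $S^2/k'\le2S/c_1$, and the first lower bound applies. Hence $\NN(k)$ is at least a constant multiple of each of the three terms.
\end{proof}

\section{Conclusions}\label{sec:concl}
The evaluation complexity of $F$-based self-concordant functions is $\Theta(\sqrt\kappa\,\Delta\epsilon^{-3/2})$. Hessians can be exchanged for gradients, with the product of the two counts held constant, until about $\kappa\Delta/\epsilon$ Hessians remain. Past that point the price is exponential, because the local metric can drift too far between evaluations.

Theorems~\ref{thm:middle} and~\ref{thm:exp} concern deterministic methods in high dimension, and we leave their randomized versions open. The proof of Theorem~\ref{thm:middle} also uses the freedom to choose a general convex base. For self-concordant bases, acceleration as in~\cite{ABSZ,CLLZ} may lower the cost for intermediate budgets. By Theorems~\ref{thm:allorder}(a) and~\ref{thm:exp}, it can neither improve the exponent $3/2$ nor remove the exponential regime.

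\appendix
\section{Hard Instances for a Limited Hessian Budget}
Fix a smooth nondecreasing function $\chi:\br\to[0,1]$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. All its derivatives vanish at $0$. Let $\chi_1=\max\chi'\ge1$. Constants that depend only on $\chi$ are called absolute.

\subsection{A Resisting Oracle}
Let $L_i\subseteq\br^m$ be the span of the first $i$ standard basis vectors, with $L_i=\br^m$ for $i\ge m$. Call a smooth function $h$ on an open subset of $\br^m$ a \emph{$T$-chain} if, for every $i\ge0$ and every $z\in L_i$ in its domain,
\[
\nabla h(z)\in L_{i+1}\qquad\text{and}\qquad\operatorname{range}\nabla^2h(z)\subseteq L_{i+T}.
\]
Differentiating the first condition shows that $\nabla^2h(z)v\in L_{i+1}$ for $z,v\in L_i$.

We work in a product of copies of $\br^d$, and assign each index $1,\dots,m$ to one factor. A matrix $U=(u_1,\dots,u_m)$ is \emph{admissible} if its columns are orthonormal and each lies in its assigned factor. The hard functions have the form
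\begin{equation}\label{eq:hard}
\hat f(x)=\psi(x)+h(U^\top x),
\end{equation}
where $\psi$, $h$ and the domain do not depend on $U$ and may be known to the method.

\begin{lemma}\label{lem:resist}
Let $h$ be a $T$-chain with $m=2kT$, and let $d\ge2m$. Consider a deterministic method that makes fewer than $kT$ queries to \eqref{eq:hard}, at most $k$ of them full. Then there is an admissible $U$ for which its output $x$ satisfies $u_m^\top x=0$. If every index has its own factor, each $u_i$ can be chosen within distance $2\sqrt{m/d}$ of a standard basis vector of that factor.
\end{lemma}
\begin{proof}
We fix the columns in order. We fix one column upon receiving a light query, $T$ columns upon receiving a full query, and all remaining columns upon receiving the output. Each new column is chosen orthogonal to the earlier columns and to all points and directions received so far. Fewer than $m$ vectors are ever received, so $d\ge2m$ leaves room for this.

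If $i$ columns were fixed before a query $(x,v)$ or $x$, then $U^\top x$ and $U^\top v$ lie in $L_i$, whatever is chosen later. By the chain property, the correct answer depends only on the columns fixed once that query has been received. So all answers agree with the final $U$. Fewer than $kT+kT=m$ columns are fixed before the output, which gives $u_m^\top x=0$.

For the last claim, project the received vectors onto the factor of $u_i$, and let $\Pi$ be the orthogonal projector onto their span. Since $\sum_{j\le d}\|\Pi e_j\|^2\le m$, some $j$ has $\|\Pi e_j\|\le\sqrt{m/d}$. Take for $u_i$ the normalization of $e_j-\Pi e_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:middle}}
The unknown part of the objective consists of $B=2k$ quadratic chains. The last coordinate of each chain travels a long distance and slowly switches on the next chain, which keeps third derivatives small. The known part $\psi$ confines the coordinates to intervals. It will be absorbed into $F$.

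\paragraph{The chain.}
Let $a_i=\max\{1,T2^{i-T}\}$ for $1\le i\le T$. Then $a_1=1$, $a_T=T$, $a_{i+1}\le2a_i$ and $\sum_ia_i\le3T$, so $\|a\|\le\sqrt3\,T$. For $w\in\br^T$ and $z=(w_1,\dots,w_B)\in(\br^T)^B=\br^m$, define
\[
p(w)=\sum_{i=1}^Ta_i\,\omega_{i-1}\omega_i,\qquad q(w)=p(w)\,\chi\Bigl(17-\frac{\|w\|^2}{T^2}\Bigr),\qquad h(z)=-\sum_{b=1}^B\chi\Bigl(\frac{w_{b-1,T}}T\Bigr)q(w_b).
\]
Here $\omega_0=1$, $\omega_i$ is the $i$-th entry of $w$ divided by $a_i$, and $w_{0,T}=T$.

The function $q$ equals $p$ for $\|w\|\le4T$ and vanishes for $\|w\|\ge5T$. The quadratic $p$ has $p(0)=0$, $\|\nabla p(0)\|=1$ and $\|\nabla^2p\|\le2$. By the product rule, the $j$-th derivative of each summand of $h$ has norm $O(T^{2-j})$ for $0\le j\le3$. Each summand involves at most two consecutive blocks. Hence, for an absolute constant $\ell_0\ge1$,
\begin{equation}\label{eq:hbounds}
\|\nabla_{w_b}h\|\le\ell_0T,\qquad\|\nabla^2h\|\le\ell_0,\qquad\|\nabla^3h\|\le\ell_0/T.
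\end{equation}
To see that $h$ is a $T$-chain, let $z\in L_i$ with $i=(b-1)T+l$ and $0\le l<T$. The summands after the $b$-th vanish to all orders at $z$, and the others involve only the first $bT\le i+T$ coordinates. Moreover, $\partial_jq(w_b)=0$ for $j\ge l+2$, because the entries of $w_b$ from position $j-1$ on are zero.

\paragraph{The confining term.}
Let $\rho(s)=\int_0^s\chi$. For a constant $K$, define $\phi_i$ by $\phi_i(0)=0$ and
\[
\phi_i'(s)=\frac s{4a_i}+\rho(K(s-a_i))-\rho(-Ks).
\]
Then $\phi_i\ge0$, $\phi_i'(0)=0$, and
\begin{equation}\label{eq:phi}
\tfrac1{4T}\le\phi_i''\le K+1,\qquad\phi_i'\le\tfrac14\ \text{ on }(-\infty,a_i],\qquad|\phi_i'(s)|\ge K\dist(s,[0,a_i])-1.
\end{equation}
Put $\bar f(z)=\sum_{b,i}\phi_i(w_{b,i})+h(z)$.

\begin{lemma}\label{lem:box}
For a sufficiently large absolute constant $K$, the inequality $\|\nabla\bar f(z)\|\le1/4$ implies $w_{B,T}>T$ and $h(z)\ge-12BT$.
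\end{lemma}
\begin{proof}
Let $\xi_{b,i}=\dist(w_{b,i},[0,a_i])$. By \eqref{eq:phi},
\begin{equation}\label{eq:xi}
K\xi_{b,i}\le\tfrac54+|\partial_{b,i}h(z)|.
\end{equation}
With \eqref{eq:hbounds}, this gives $K\|\xi_b\|\le(\ell_0+2)T$. For $K\ge\ell_0+2$ we obtain $\|w_b\|\le\|a\|+T<3T$, so $q=p$ near every $w_b$.

Let $\delta=\max_{b,i}\xi_{b,i}/a_i$, so that all ratios $\omega_i$ in all blocks lie in $[-\delta,1+\delta]$. For $i=T$ we have just seen that $K\xi_{b,T}/a_T\le\ell_0+2$. For $i<T$,
\[
|\partial_{b,i}h|\le|\omega_{i-1}+(a_{i+1}/a_i)\,\omega_{i+1}|\le3(1+\delta).
\]
By \eqref{eq:xi}, it follows that $K\delta\le\max\{\ell_0+2,\,5+3\delta\}$. Fix $K$ so large that this forces $\delta\le1/(24\chi_1)$. Each product $\omega_{i-1}\omega_i$ then lies in $[-2\delta,4]$. Thus $-6\delta T\le p(w_b)\le12T$, and in particular $h(z)\ge-12BT$.

We now show by induction along the coordinates that $w_{b,i}>a_i$. If this holds for all earlier coordinates, then $\chi(w_{b-1,T}/T)=1$, and $\omega_{i-1}\ge1$ in block $b$. For $i<T$ we get $-\partial_{b,i}h\ge1-2\delta$. For $i=T$ we get
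\[
-\partial_{b,T}h=\omega_{T-1}+\chi'(w_{b,T}/T)\,p(w_{b+1})/T\ge1-6\chi_1\delta,
\]
where the second term is absent if $b=B$. In both cases $-\partial_{b,i}h\ge3/4$, so $\phi_i'(w_{b,i})\ge1/2$. By \eqref{eq:phi}, $w_{b,i}>a_i$.
\end{proof}

\paragraph{Hiding the coordinates.}
Give each index $(b,i)$ its own factor $\br^d$, and let
\[
\psi(x)=\sum_{b,i}\sum_{j=1}^d\phi_i(x_{b,i,j}).
\]
Let $U$ be admissible, with each column within $\gamma=2\sqrt{m/d}$ of a standard basis vector of its factor, and let $V$ be the matrix of these basis vectors. The columns of $U-V$ lie in different factors, so $\|U-V\|\le\gamma$. Define $\hat f$ by~\eqref{eq:hard}. We claim that, for $d$ large in terms of $B$ and $T$,
\begin{equation}\label{eq:claim}
\|\nabla\hat f(x)\|\le\tfrac18\quad\Longrightarrow\quad u_m^\top x>0\ \text{ and }\ \hat f(x)\ge-13BT.
\end{equation}
Let $G=\sup\|\nabla h\|<\infty$. Since $\|\nabla\psi(x)\|\ge\|x\|/(4T)$, the premise gives $\|x\|\le R_0:=4T(G+1)$. Neither $G$ nor $R_0$ depends on $d$. For $z=V^\top x$ we have $\|U^\top x-z\|\le\gamma R_0$, and
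\[
\|\nabla\bar f(z)-V^\top\nabla\hat f(x)\|=\|\nabla h(z)-V^\top U\nabla h(U^\top x)\|\le\gamma(\ell_0R_0+G).
\]
Choose $d\ge2m$ so that $\gamma(\ell_0R_0+G+GR_0)\le1/8$. Then Lemma~\ref{lem:box} applies to $z$. It yields $u_m^\top x>T-\gamma R_0>0$ and $\hat f(x)\ge h(U^\top x)\ge-12BT-\gamma GR_0$, which proves~\eqref{eq:claim}.

The function $\hat f$ is coercive and $\hat f(0)=0$. Applying \eqref{eq:claim} at a minimizer shows that $\hat f(0)-\inf\hat f\le13BT$.

\paragraph{Scaling.}
Let $\ell=\max\{\ell_0,K+1\}$, take $\sigma$ from Lemma~\ref{lem:scale}, and put
\[
f=\hat f_\sigma,\qquad F=\tfrac12\|\cdot\|^2-\psi_\sigma,\qquad g=f+F=\tfrac12\|\cdot\|^2+(h\circ U^\top)_\sigma.
\]
The base $F$ does not depend on $U$. It is convex because $\nabla^2\psi_\sigma\preceq(10\epsilon\ell/\sigma)I\preceq\frac12I$. By \eqref{eq:hbounds} and Lemma~\ref{lem:scale}, $g$ is $\kappa$-self-concordant with $\frac12I\preceq\nabla^2g\preceq\frac32I$. The gap of $f$ is at most
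\[
130\epsilon\sigma BT=5200\,\ell\,k\sqrt T\,\Delta/S,
\]
which is at most $\Delta$ for $c_1=1/(5200\ell)$. So Assumption~\ref{ass} holds.

Queries to $f$ are equivalent to queries to $\hat f$. By Lemma~\ref{lem:resist}, a method with fewer than $kT$ queries, at most $k$ of them full, outputs a point with $u_m^\top x=0$ for some $U$ as above. There $\nu(x)>\epsilon$ by \eqref{eq:claim} and~\eqref{eq:nu-lower}.\qed

\subsection{Proof of Theorem~\ref{thm:exp}}
Each of the $B=2k$ blocks now contains a term $q(w)/(1-t)$, where $q$ is an ill-conditioned quadratic chain of length $T$ of the type used in~\cite[Section~2.1.2]{Nes}. The objective drives $t$ to within $O(T^{-3})$ of $1$, where stationarity forces $q$ to be minimized accurately. In the metric of a barrier this journey has length only $O(\log T)$, so it uses little of the gap.

\paragraph{The chain.}
Let $T\ge2$ and $\tau=1/(64T^3)$. For $w\in\br^T$, define
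\[
q(w)=\sum_{i=1}^T(\omega_i-\omega_{i-1})^2,\qquad\omega_0=\frac1{4T},\quad\omega_i=w_i\ \ (1\le i<T),\quad\omega_T=\frac{w_T}T.
\]
This quadratic vanishes at $w^\star=(\frac1{4T},\dots,\frac1{4T},\frac14)$, and $\|w^\star\|\le\frac12$. We have $0\preceq\nabla^2q\preceq8I$, so $q\le9$ and $\|\nabla q\|\le12$ on the unit ball. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
|w_T-\tfrac14|\le T^{3/2}\sqrt{q(w)}.
\end{equation}
Let $C_1=18\chi_1+1$ and $K=2C_1+6$, and put
\[
Q(t,w)=\frac{\chi(2t)\,q(w)}{1-t},\qquad\Lambda(t)=\int_0^t\frac{\chi(2s)}{1-s+\tau}\,ds.
\]
For $z=(t_1,w_1,\dots,t_B,w_B)$ with $|t_b|<1$, $w_b\in\br^T$ and $\|w_b\|<1$, define
\[
h(z)=\sum_{b=1}^B\Bigl[Q(t_b,w_b)-K\Lambda(t_b)-K\chi(8w_{b-1,T})(1+t_b)\Bigr],\qquad w_{0,T}=1.
\]
This is a $(T+1)$-chain. Indeed, the partial derivative in any coordinate other than $t_1$ vanishes when that coordinate, its predecessor and all its successors are zero. Also, apart from the affine term $-K(1+t_1)$, each term involves at most $T+1$ consecutive coordinates and vanishes to all orders where the first of them is zero.

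Since $Q\ge0$ and $\Lambda\le\log(2/\tau)$, we have
\begin{equation}\label{eq:gap}
h(0)\le0,\qquad h\ge-KB\bigl(2+\log(128T^3)\bigr)\ge-13KB\log T.
\end{equation}

The domain is a product of $2B$ open unit balls of $\br^d$, where $d=2m$ and $m=B(T+1)$. We denote its points by $(x_1,y_1,\dots,x_B,y_B)$. The index of $t_b$ is assigned to the factor of $x_b$, and the indices of $w_b$ to the factor of $y_b$. Let $\beta(y)=-\log(1-\|y\|^2)$, which is $1$-self-concordant~\cite[Section~5.1]{Nes}. With $s=1-\|y\|^2$,
\begin{equation}\label{eq:beta}
\nabla\beta(y)=\frac{2y}s,\qquad2I\preceq\nabla^2\beta(y)=\frac2sI+\frac4{s^2}yy^\top\preceq\frac4{s^2}I.
\end{equation}
Put $\psi=\sum_b(\beta(x_b)+\beta(y_b))$. For an admissible $U$, define $\hat f$ by~\eqref{eq:hard}, and let $\hat g=\psi+\lambda\hat f$ with $\lambda>0$.

At a given point and for a direction $v$, write $Q_b=Q(t_b,w_b)$ and $|v|^2=\nabla^2\psi[v,v]$. Let $\Sigma(v)$ be the sum, over those $b$ with $t_b>1/2$, of the second derivatives of $Q_b$ along $v$.

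\begin{lemma}\label{lem:sc}
There is an absolute constant $\lambda_0\in(0,1]$ such that, for $0<\lambda\le\lambda_0$, the function $\hat g$ is $5$-self-concordant and $\frac12|v|^2\le\nabla^2\hat g[v,v]\le\frac32|v|^2+\Sigma(v)$.
\end{lemma}
\begin{proof}
Let $\dot t_b$ be the derivative of $t_b$ along $v$. By \eqref{eq:dikin}, the open unit ellipsoid of $\nabla^2\beta(x_b)$ around $x_b$ lies in the unit ball, and hence in the half-space $\{t_b<1\}$. So $|\dot t_b|/(1-t_b)$ is at most the $\nabla^2\beta(x_b)$-norm of the $x_b$-component of $v$. Therefore
\[
\sum_b\Bigl(\frac{\dot t_b}{1-t_b}\Bigr)^2\le|v|^2,\qquad\text{and also}\qquad\|v\|\le|v|.
\]
The terms of $h$ are of three kinds.
\begin{itemize}
\item The terms $K\chi(8w_{b-1,T})(1+t_b)$, and the terms $Q_b$ with $t_b\le1/2$, have second and third derivatives bounded by an absolute constant. Each coordinate occurs in at most two of them.
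\item The terms $K\Lambda(t_b)$ satisfy $|\Lambda^{(j)}(t)|=O((1-t)^{-j})$ on $(-1,1)$ for $j=2,3$, uniformly in $\tau$.
\item For $t_b>1/2$, the term $Q_b$ is locally a sum of functions $\alpha^2/(1-t_b)$ with $\alpha$ affine. Along $v$, the second derivative of such a function is $2(\dot\alpha(1-t_b)+\alpha\dot t_b)^2/(1-t_b)^3\ge0$. Its third derivative is $3\dot t_b/(1-t_b)$ times the second.
\end{itemize}
Hence $\Sigma=\Sigma(v)\ge0$ and, for an absolute constant $C_2\ge1$,
\[
|\nabla^2\hat f[v,v]-\Sigma|\le C_2|v|^2,\qquad|\nabla^3\hat f[v,v,v]|\le C_2|v|^3+3|v|\Sigma.
\]
Take $\lambda_0=1/(2C_2)$. Then $\frac12|v|^2+\lambda\Sigma\le\nabla^2\hat g[v,v]\le\frac32|v|^2+\lambda\Sigma$, and
\[
|\nabla^3\hat g[v,v,v]|\le3|v|^3+3\lambda|v|\Sigma\le6|v|\,\nabla^2\hat g[v,v]\le10\,(\nabla^2\hat g[v,v])^{3/2}.
\]
By \eqref{eq:gap}, $\hat g$ tends to $+\infty$ at the boundary of its domain, so it is closed.
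\end{proof}

\begin{lemma}\label{lem:progress}
Let $0<\lambda\le\lambda_0$. At every point where $\|\nabla\hat f\|_{\nabla^2\hat g}^*\le1/10$, we have $w_{B,T}\ge1/8$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sc}, every direction $v$ satisfies
\begin{equation}\label{eq:test}
|\nabla\hat f^\top v|\le\tfrac1{10}\Bigl(\sqrt{3/2}\,|v|+\sqrt{\Sigma(v)}\Bigr).
\end{equation}

\emph{Step 1: $Q_b\le1$ for every $b$.} Let $y^\star$ be the combination, with coefficients $w^\star$, of the columns of $U$ belonging to $w_b$. Let $v$ move only $y_b$, with velocity $y_b-y^\star$, and put $s=1-\|y_b\|^2$. Then $w_b$ has velocity $w_b-w^\star$, so the first and second derivatives of $Q_b$ along $v$ both equal $2Q_b$.

If $b<B$, the derivative of $-K\chi(8w_{b,T})(1+t_{b+1})$ along $v$ is nonnegative, since $\chi'(8w_{b,T})\ne0$ forces $w_{b,T}<1/4$. Next,
\[
2y_b^\top(y_b-y^\star)\ge2\|y_b\|^2-\|y_b\|\ge\tfrac32\|y_b\|^2-\tfrac12=1-\tfrac32s.
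\]
Thus $\nabla\hat f^\top v\ge1/s-\frac32+2Q_b$. By \eqref{eq:beta} we have $|v|\le3/s$, and $\sqrt{\Sigma(v)}\le\sqrt{2Q_b}\le Q_b+\frac12$. Now \eqref{eq:test} gives
\[
\frac1s-\frac32+2Q_b\le\frac1{10}\Bigl(\frac4s+Q_b+\frac12\Bigr),
\]
which implies $Q_b\le1$.

\emph{Step 2: if $w_{b-1,T}\ge1/8$, then $1-t_b<\tau$.} Write $t=t_b$, and suppose that $1-t\ge\tau$. Let $u$ be the column of $U$ with $t=u^\top x_b$. Let $v$ move only $x_b$, with velocity $u-x_b$, so that $\dot t=1-t$. Put $s=1-\|x_b\|^2$ and $\zeta=(1-t)/s$. Then
\[
x_b^\top(u-x_b)=s(1-\zeta),\qquad\|u-x_b\|^2=s(2\zeta-1),
\]
so $\zeta\ge1/2$. By \eqref{eq:beta}, the derivative of $\beta(x_b)$ along $v$ is $2-2\zeta$, and
\[
|v|^2=2(2\zeta-1)+4(1-\zeta)^2\le4\zeta^2.
\]
By Step 1, the derivative of $Q_b$ along $v$ is $2\chi'(2t)q(w_b)+Q_b\le C_1$, and $\Sigma(v)\le2Q_b\le2$.

The remaining terms have derivative $-K(1-t)(1+\Lambda'(t))$, which is at most $-K/2$. For $t\le1/2$ this follows from $1-t\ge1/2$. For $t>1/2$ it follows from $(1-t)/(1-t+\tau)\ge1/2$. Altogether,
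\[
-\nabla\hat f^\top v\ge K/2-C_1-2+2\zeta=1+2\zeta>\tfrac1{10}(\sqrt6\,\zeta+\sqrt2),
\]
which contradicts~\eqref{eq:test}.

Consequently, $w_{b-1,T}\ge1/8$ implies $t_b>1/2$ and $q(w_b)=(1-t_b)Q_b\le\tau$. By \eqref{eq:cs}, this gives $w_{b,T}\ge1/8$. The lemma follows by induction from $w_{0,T}=1$.
\end{proof}

\paragraph{Scaling.}
Let $\lambda=\lambda_0\kappa\epsilon\le\lambda_0$ and $A=10/(\lambda_0\kappa)$, and put
\[
f=A^2\lambda\hat f,\qquad F=A^2\psi,\qquad g=f+F=A^2\hat g.
\]
Multiplying a function by $A^2$ divides its self-concordance constant by $A$. So $F$ and $g$ are $\kappa$-self-concordant, $\nabla^2g\succ0$, and $F$ does not depend on $U$. Moreover,
\[
\nu=A\lambda\,\|\nabla\hat f\|_{\nabla^2\hat g}^*=10\epsilon\,\|\nabla\hat f\|_{\nabla^2\hat g}^*.
\]
Since $\psi\ge\psi(0)=0$, inequality \eqref{eq:gap} bounds the gap of $f$ by
\[
\frac{100\epsilon}{\lambda_0\kappa}\cdot26Kk\log T=\frac{k\log T}{c_2P}\,\Delta,\qquad\text{where }c_2=\frac{\lambda_0}{2600K}.
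\]
Choose $T=\lfloor e^{c_2P/k}\rfloor\ge2$. Then Assumption~\ref{ass} holds for every admissible $U$.

Apply Lemma~\ref{lem:resist} with $T+1$ in place of $T$. A method with fewer than $k(T+1)$ queries, at most $k$ of them full, outputs a point with $w_{B,T}=0$ for some $U$. By Lemma~\ref{lem:progress}, this point lies outside $D$ or has $\nu>\epsilon$. Hence $\NN(k)\ge k(T+1)\ge k\,e^{c_2P/k}$.\qed

\end{document}
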